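# The Kearns–Saul Inequality for Symmetric Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Saul bounded the tails of a weighted sum of independent binary variables by treating an input of bias $p$ as a Gaussian of variance $\Phi(p)/2$, where $\Phi(p)=(1-2p)/\ln((1-p)/p)$. We ask whether the same Gaussian controls all the weighted sums of a two-layer belief network jointly. We show that it does: after corrections governed by the weights of individual inputs, it gives a lower bound on the probability of every symmetric convex set, however small that probability is. The constant $\Phi(p)$ is optimal for every $p$. In dense networks with $N$ inputs, it follows that the union bound of Kearns and Saul can be replaced by a product over a nearly linear number of outputs. For $o(N)$ outputs, we also obtain a central limit theorem and a Gaussian correlation inequality on the exponential scale, and we determine the least possible number of low-discrepancy colorings of a matrix to leading exponential order.

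## 1 Introduction

Averaging at nodes with many parents is one of the few general tools for inference in dense belief networks. Kearns and Saul [11] made it quantitative in two steps. They first proved a tail bound for the weighted sum entering one output, with an optimal dependence $\Phi(p)$ on the biases of the inputs. They then applied a union bound to place all $K$ sums near their means at once. The first step has become a standard concentration inequality [5]. The second gives nothing once the $K$ tail bounds add up to one.

This paper asks whether the first step already holds in $K$ dimensions. Replace each input by a Gaussian of variance $\Phi(p_j)/2$. *Is the true vector of centered sums at least as likely as this Gaussian vector to fall in a given symmetric convex set?* A positive answer would make the union bound unnecessary, because symmetric convex events are positively correlated under a Gaussian law [15, 16].

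Some correction is needed, since a small set may contain no value of a discrete vector. We show that the answer is yes once the set and the Gaussian are both slightly enlarged. For dense weights, both corrections are negligible on the scale of a standard deviation whenever $K=o(N)$. The comparison remains informative for probabilities as small as $e^{-K}$ and below, where central limit theorems with additive error say nothing.

Three consequences follow. First, the factor $1-\sum_i 2e^{-N\epsilon_i^2/\chi_i^2}$ in the bounds of [11] can be replaced by $\prod_i(1-2e^{-N\epsilon_i^2/\chi_i^2})$, with the same constants, for $K$ up to order $N/\ln^2N$. If the individual tail bounds are constant, $K$ can be of order $N$, and no larger. Second, for weights of order $1/\sqrt N$ and $K=o(N)$, the log-probability of a symmetric convex set agrees with its Gaussian limit to within $o(K)$, up to a vanishing enlargement. Third, in the same range, random sign matrices asymptotically minimize the number of low-discrepancy colorings.

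The proof combines two operations. Averaging several input distributions, all driven by the same random numbers, gives a relaxed problem that is exactly convex. In that problem the inputs can be replaced by Gaussians one at a time. Online vector balancing then rounds the average back to binary inputs at no cost in relative entropy.

Section 2 fixes notation and states the results we quote. Section 3 proves the comparison, and Section 4 applies it to dense networks. Section 5 shows that the constant and the ranges of $K$ cannot be substantially improved. Section 6 discusses earlier work and limitations.

## 2 Definitions and Preliminaries

**Definition 1** *A* **two-layer network** *has independent binary inputs $X_1,\dots,X_N$, $N\ge2$, with biases $p_j\in(0,1)$, real weights $\theta_{ij}$, and a nondecreasing transfer function $f:\mathbb R\to[0,1]$. Given the inputs, the outputs $Y_1,\dots,Y_K$ are independent, and $Y_i=1$ with probability $f(\sum_j\theta_{ij}X_j)$.*

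Let $P$ be the law of the inputs, let $\mu_i=\sum_j\theta_{ij}p_j$, and let $\theta_j\in\mathbb R^K$ be the vector of weights leaving input $j$. Our subject is the vector of centered sums
$$S=\sum_{j=1}^N(X_j-p_j)\theta_j .$$
Put $\sigma_j^2=\Phi(p_j)/2$, with $\Phi(1/2)=1/2$. Then $p_j(1-p_j)\le\sigma_j^2\le1/4$, and the Kearns–Saul inequality [11, Lemma 1; 5] states that
$$\mathbf E\,e^{\omega(X_j-p_j)}\le e^{\sigma_j^2\omega^2/2}\qquad\text{for all real }\omega. \tag{1}$$

Fix positive numbers $\Delta\ge\max_j\|\theta_j\|_2$ and $b\ge\max_{i,j}|\theta_{ij}|$.

**Definition 2** *The* **Kearns–Saul matrix** *and the covariance matrix of $S$ are, respectively,*
$$\Sigma=\sum_j\sigma_j^2\,\theta_j\theta_j^{T},\qquad \Sigma^0=\sum_jp_j(1-p_j)\,\theta_j\theta_j^{T}.$$
*For $0<\eta\le1/3$, let $\Sigma_\eta=(1+\eta)\Sigma+\eta^{-1}\Delta^2I$, and define $\Sigma^0_\eta$ from $\Sigma^0$ in the same way.*

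A *symmetric convex set* is a nonempty closed convex set with $A=-A$. Its enlargement by $r$ is $A^r=A+[-r,r]^K$. We write $\gamma_\Sigma$ for the centered Gaussian law with covariance $\Sigma$, and $G,G_j$ for independent standard Gaussians of the appropriate dimension. The letters $c,C$ denote positive absolute constants.

We use three facts about convexity.

- Integrating out variables preserves log-concavity (Prékopa [14]). In particular, no translate of a symmetric convex set has larger centered Gaussian measure than the set itself.
- The centered Gaussian measure of a centered box is at least the product of the marginal measures of its sides (Šidák [16]).
- More generally, $\gamma_\Sigma(A_1\cap A_2)\ge\gamma_\Sigma(A_1)\gamma_\Sigma(A_2)$ for symmetric convex sets and any covariance (Royen [15]).

Relative entropy is written $D(\nu\|P)$, and $d(a\|p)$ for two Bernoulli laws. Recall the Gibbs inequality $-\ln\mathbf E_Pe^{-F}\le D(\nu\|P)+\mathbf E_\nu F$, with equality when $\nu\propto e^{-F}P$.

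**Definition 3** *A* **signing rule** *draws a random seed and assigns to each $J\subseteq\{1,\dots,N\}$ signs $e_1,\dots,e_N$. The sign $e_j$ depends only on the seed and on $J\cap\{1,\dots,j-1\}$, and for fixed $J$ each $e_j$ is fair. The* **error** *of the rule is $\mathcal E(J)=\sum_{j\in J}e_j\theta_j$.*

Any randomized online algorithm for signing vectors gives a signing rule. Feed it $\theta_j$ if $j\in J$ and $0$ otherwise, and let $e_j$ be the sign it would output at step $j$ on receiving $\theta_j$. Then multiply all the signs by one independent fair sign. We quote two algorithms, each valid for every sequence of $N$ vectors fixed in advance.

- **(R1)** Aden-Ali [1, Theorem 1]. If the vectors have Euclidean norm at most 1, the signed sum is a sum of three standard Gaussian vectors, not necessarily independent.
- **(R2)** Altschuler and Tikhomirov [3, Theorem 1.1]. If the vectors have entries in $[-1,1]$ and at most $m\ge2$ nonzero entries each, the signed sum has sup norm at most $C\sqrt m$, except with probability $CN\exp(-cm/\ln^3(em))$.

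For a sufficiently large absolute constant $C_0$, put
$$r_0=C_0\min\left\{\Delta\sqrt{\ln(KN)},\ b(\sqrt K+\ln N)\right\}.$$
Then $r_0\ge2\max|\theta_{ij}|$. Using (R1) with a union bound, or (R2) with $m=K+\lceil C\ln^2N\rceil$, we obtain a rule such that
$$\mathbf{Pr}\left[\|\mathcal E(J)\|_\infty>r_0/2\right]\le\frac1{16N^3}\qquad\text{for every }J. \tag{2}$$

## 3 Large Deviation Bounds for Convex Sets

Inequality (1) compares an input with a Gaussian on exponential test functions. The comparison does not extend to all convex functions: for a fair input, the test function $|x|$ requires variance $\pi/8$ rather than $1/4$. Our first lemma shows that a comparison with nearly the right variance does hold for log-concave functions smoothed by a wide Gaussian.

**Lemma 1** *Let $\psi_0\ge0$ be a bounded log-concave function on $\mathbb R$, let $0<\eta\le1/3$, and put $\psi(x)=\mathbf E\psi_0(x+G/\sqrt\eta)$. Let $X$ be a binary variable of bias $p$ minus its mean, and let $s^2=(1+\eta)\sigma^2$ with $\sigma^2=\Phi(p)/2$. Then for some real $\lambda$,*
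$$\mathbf E\psi(X)\ge\mathbf E\left[\psi(sG)e^{\lambda G}\right]. \tag{3}$$
*If instead $\sigma^2=p(1-p)$, then (3) holds with an extra factor $e^{-\eta^{3/2}}$ on the right.*

**Proof:** We may assume $\psi>0$. Let $\phi=-\ln\psi$. Then $0\le\phi''\le\eta$, because $\psi$ is log-concave and $e^{\eta x^2/2}\psi(x)$ is a Laplace transform of a nonnegative function. Define $u$ by $u^{-2}=s^{-2}+\eta$. Since $\sigma^{-2}-s^{-2}\ge4\eta/(1+\eta)\ge3\eta$, we have
$$u^2\ge\frac{\sigma^2}{1-2\eta\sigma^2}. \tag{4}$$

We first show that $\phi''$ is close to a positive mixture of exponentials. Write $\psi^2\phi''=\psi'^2-\psi\psi''$ as a double integral over two arguments $z+y$ and $z-y$ of $\psi_0$. This gives
$$\psi(x)^2\phi''(x)=\frac{\eta^2}{\pi}\int e^{-\eta(x-z)^2}k(z)\,dz,$$
$$k(z)=\int\psi_0(z+y)\psi_0(z-y)(1-2\eta y^2)e^{-\eta y^2}dy .$$
The weight $(1-2\eta y^2)e^{-\eta y^2}$ has integral zero, and changes sign once, from positive to negative, as $|y|$ grows. By log-concavity, $\psi_0(z+y)\psi_0(z-y)$ is nonincreasing in $|y|$. Hence $k\ge0$.

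Put $\bar\phi(x)=\phi(x)-\phi(0)-\phi'(0)x$. The identity now reads $\phi''(x)=e^{2\bar\phi(x)-\eta x^2}L(x)$, where $L(x)=\int e^{\omega x}m(d\omega)$ for a nonnegative measure $m$. Since $0\le\bar\phi(x)\le\eta x^2/2$,
$$\phi''(x)\le L(x)\le e^{\eta x^2}\phi''(x). \tag{5}$$

We next compare $X$ with $uG$. By Taylor's formula, (5) and (1),
$$\begin{aligned}
\mathbf E\phi(X)-\phi(0)&=\mathbf E\left[X^2\int_0^1(1-t)\phi''(tX)\,dt\right]\le\int\frac{\mathbf Ee^{\omega X}-1}{\omega^2}\,m(d\omega)\\
&\le\int\frac{e^{\sigma^2\omega^2/2}-1}{\omega^2}\,m(d\omega)=\frac12\int_0^{\sigma^2}\mathbf EL(\sqrt t\,G)\,dt .
\end{aligned} \tag{6}$$
Let $t'=t/(1-2\eta t)$. By (5), $\mathbf EL(\sqrt tG)\le(1-2\eta t)^{-1/2}\mathbf E\phi''(\sqrt{t'}G)$, and $(1-2\eta t)^{-1/2}\le dt'/dt$. So by (4), the last expression in (6) is at most
$$\frac12\int_0^{u^2}\mathbf E\phi''(\sqrt{t'}G)\,dt'=\mathbf E\phi(uG)-\phi(0),$$
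where the equality is the heat equation. Thus
$$\mathbf E\phi(X)\le\mathbf E\phi(uG). \tag{7}$$

If $\sigma^2=p(1-p)$, replace (1) by $(\mathbf Ee^{\omega X}-1)/\omega^2\le\sigma^2e^{|\omega|}/2$. This adds to (6), and hence to the right side of (7), at most
$$\frac18\int(e^{|\omega|}-1)\,m(d\omega)\le\frac{\sqrt\eta}8\left[L(\eta^{-1/2})+L(-\eta^{-1/2})\right]\le\frac{2e}8\eta^{3/2}\le\eta^{3/2}.$$
Here we used $e^{|\omega|}-1\le\sqrt\eta\,(e^{|\omega|/\sqrt\eta}-1)$ and then (5).

Finally, let $\lambda$ minimize the right side of (3), and let $\nu$ be the law of $sG$ reweighted by $\psi(sG)e^{\lambda G}$. By minimality, $\nu$ has mean zero. Its density $R$ with respect to the law of $uG$ is proportional to $\exp(\eta y^2/2-\phi(y)+\lambda y/s)$, and is therefore convex.

We claim that $\mathbf E_\nu\phi\ge\mathbf E\phi(uG)$; this is the cut criterion of [10]. Suppose $R\not\equiv1$. The interval $\{R\le1\}$ cannot be a half-line with endpoint $y_0$, since $(y-y_0)(R(y)-1)$ would then have one sign and mean zero. So it is bounded. If $\ell$ is the affine function agreeing with $\phi$ at its two endpoints, then $(\phi-\ell)(R-1)\ge0$ everywhere. Integrating proves the claim.

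By the equality case of the Gibbs inequality, the claim, (7) and Jensen's inequality,
$$\ln\mathbf E[\psi(sG)e^{\lambda G}]\le-\mathbf E_\nu\phi\le-\mathbf E\phi(X)\le\ln\mathbf E\psi(X),$$
with an additional $\eta^{3/2}$ in the second case. □

We would like to apply Lemma 1 to each input in turn, but averaging over a binary input destroys log-concavity. The following relaxation restores it.

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Any law $\nu$ on $\{0,1\}^N$ can be sampled by setting $X_j^\nu=1$ when $U_j\le a_j^\nu$, where $a_j^\nu$ is the conditional probability under $\nu$ of a 1 in position $j$ given $X_1^\nu,\dots,X^\nu_{j-1}$.

**Definition 4** *A* **mixture** *is a finitely supported probability vector $w=(w_\nu)$ indexed by laws on $\{0,1\}^N$. Using the same $U_1,\dots,U_N$ for every $\nu$, put*
$$\bar X=\sum_\nu w_\nu X^\nu,\qquad\bar S=\sum_j(\bar X_j-p_j)\theta_j,\qquad D(w)=\sum_\nu w_\nu D(\nu\|P).$$

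**Lemma 2** *For every even convex $H:\mathbb R^K\to[0,\infty]$ and $0<\eta\le1/3$,*
$$\inf_w\left\{D(w)+\mathbf EH(\bar S)\right\}\le-\ln\int e^{-H}d\gamma_{\Sigma_\eta}.$$
*The same holds for $\Sigma^0_\eta$ with $N\eta^{3/2}$ added on the right.*

**Proof:** Assume the integral is positive. For $0\le n\le N$, define
$$V_n(y)=\exp\left(-\inf_w\left\{D(w)+\mathbf EH(y+\bar S)\right\}\right),$$
where the mixture and the sum $\bar S$ involve only inputs $n+1,\dots,N$. Thus $V_N=e^{-H}$, and we must bound $V_0(0)$ from below. Both $D(w)$ and $\bar S$ are affine in $w$, so the expression in braces is jointly convex in $(y,w)$. Hence $V_n$ is log-concave, with values in $[0,1]$.

We claim that
$$V_{n-1}(y)\ge\mathbf EV_n\big(y+(X_n-p_n)\theta_n\big). \tag{8}$$
Take $a\in[0,1]$ and mixtures $w^0,w^1$ on the inputs after $n$. Give weight $w^0_{\nu_0}w^1_{\nu_1}$ to the law that draws $x_n$ with bias $a$ and then follows $\nu_{x_n}$. In the resulting mixture $w$, the coordinate $\bar X_n$ is binary with bias $a$. On the event $\bar X_n=x$, the later coordinates are those of $w^x$. By the chain rule,
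$$D(w)=d(a\|p_n)+(1-a)D(w^0)+aD(w^1).$$
Optimizing over $w^0,w^1$, and then over $a$, gives (8).

Let $\xi\sim N(0,\eta^{-1}\Delta^2I)$, let $s_j^2=(1+\eta)\sigma_j^2$, and put
$$W_n=\xi+\sum_{j\le n}s_jG_j\theta_j,\qquad I_n=\inf_\ell\mathbf E\left[V_n(W_n)e^{\ell}\right],$$
where $\ell$ ranges over linear forms in $(\xi,G_1,\dots,G_n)$. Since $H$ is even, we may replace $e^\ell$ by $\cosh\ell$ when $n=N$. Therefore $I_N=\int e^{-H}d\gamma_{\Sigma_\eta}$.

To show $I_{n-1}\ge I_n$, fix a linear form $\ell$ in $(\xi,G_1,\dots,G_{n-1})$ and set
$$\psi(x)=\mathbf E\left[V_n(W_{n-1}+x\theta_n)e^\ell\right].$$
The factor $e^\ell$ only translates the Gaussian vector $W_{n-1}$ and multiplies the expectation by a constant. Since $\|\theta_n\|_2\le\Delta$, the vector $\xi$ has the law of $\xi'+G\theta_n/\sqrt\eta$ for an independent Gaussian vector $\xi'$. By Prékopa's theorem, $\psi$ therefore has the form required in Lemma 1. By (8) and (3),
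$$\mathbf E[V_{n-1}(W_{n-1})e^\ell]\ge\mathbf E\psi(X_n-p_n)\ge\mathbf E[V_n(W_n)e^{\ell+\lambda G_n}]\ge I_n .$$
Thus $I_0\ge I_N>0$. With the true variances, each step loses at most a factor $e^{-\eta^{3/2}}$.

It remains to show $V_0(0)\ge I_0$. The origin is interior to the convex set $\{V_0>0\}$. Otherwise some nonzero linear form $\ell$ would be nonpositive on that set, and $\mathbf E[V_0(\xi)e^{t\ell(\xi)}]\to0$ as $t\to\infty$, contradicting $I_0>0$. So $-\ln V_0$ has a subgradient $\ell$ at the origin. Then $V_0(y)e^{\ell(y)}\le V_0(0)$ for all $y$, which gives $I_0\le V_0(0)$. □

The vector $\bar X$ is fractional. We now round it, keeping $\bar S$ nearly fixed, without any increase in relative entropy.

**Lemma 3** *Fix a mixture $w$, a signing rule, and an integer $B\ge1$. There is a random $X^*\in\{0,1\}^N$, with law $\nu^*$, such that $D(\nu^*\|P)\le D(w)$ and*
$$S^*:=\sum_j(X_j^*-p_j)\theta_j=\bar S+\sum_{k=1}^B2^{-k}\mathcal E_k+2^{-B}\mathcal E_0 . \tag{9}$$
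*Here $\|\mathcal E_0\|_\infty\le N\max|\theta_{ij}|$. For $k\ge1$, the conditional law of $\mathcal E_k$ given $U$ is an average of laws of errors $\mathcal E(J)$.*

**Proof:** Take independent uniform variables $U_j'\in[0,1)$ and $B$ independent seeds. Put $n_{jB}=\lfloor2^B\bar X_j+U'_j\rfloor$. For $k=B,\dots,1$, apply the rule with the $k$th seed to the set $J_k=\{j:n_{jk}\text{ is odd}\}$. Call the signs $e_{jk}$ and the error $\mathcal E_k$, and put
$$z_{jk}=\frac{1+e_{jk}}2,\qquad n_{j,k-1}=\left\lfloor\frac{n_{jk}+z_{jk}}2\right\rfloor .$$
Let $X_j^*=n_{j0}$. The difference $2^{-(k-1)}n_{j,k-1}-2^{-k}n_{jk}$ equals $2^{-k}e_{jk}$ for $j\in J_k$, and zero otherwise. This gives (9), with $\mathcal E_0=\sum_j(n_{jB}-2^B\bar X_j)\theta_j$. Since $J_k$ is determined by $U$, $U'$ and the seeds with index greater than $k$, the error $\mathcal E_k$ has the stated law.

Collapsing the nested floors gives
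$$X_j^*=\lfloor\bar X_j+\Theta_j\rfloor,\qquad\Theta_j=\sum_{k=1}^B2^{-k}z_{jk}+2^{-B}U_j' .$$
The variable $\Theta_j$ has two properties. First, it is uniform on $[0,1)$ given $U$, because $z_{jk}$ is fair given $U$, $U'$ and the seeds with index greater than $k$. Second, because the rule is online, $\Theta_j$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $U_1,\dots,U_{j-1}$, $U'$ and all the seeds. So are $X_1^*,\dots,X^*_{j-1}$.

Now $\bar X_j=F_j(U_j)$, where $F_j(u)=\sum_\nu w_\nu\mathbf 1\{u\le a_j^\nu\}$ is nonincreasing and determined by $U_1,\dots,U_{j-1}$. Hence $X_j^*=1$ exactly when $U_j\le a_j^*$, where
$$a_j^*=\max\{u\in[0,1]:F_j(u)\ge1-\Theta_j\}.$$
By the second property, $a_j^*=\mathbf{Pr}[X_j^*=1\mid\mathcal F_j]$. By the first,
$$\mathbf{Pr}[a_j^*\ge u\mid U_1,\dots,U_{j-1}]=F_j(u).$$
In other words, $a_j^*$ has the law of $a_j^\nu$ with $\nu$ drawn independently from $w$. The chain rule and the convexity of $d(\cdot\|p_j)$ now give
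$$D(\nu^*\|P)\le\sum_j\mathbf E\,d(a_j^*\|p_j)=\sum_\nu w_\nu\sum_j\mathbf E\,d(a_j^\nu\|p_j)=D(w).\qquad\square$$

These lemmas give our main result.

**Theorem 4** *For arbitrary weights and biases, and every $0<\eta\le1/3$, the following hold.*

*(a) Let $H:\mathbb R^K\to[0,\infty)$ be even and convex, and let $\tilde H(y)=\mathbf EH(y+3\Delta G)$. Then*
$$\mathbf E\,e^{-H(S)}\ge\int e^{-\tilde H}\,d\gamma_{\Sigma_\eta}. \tag{10}$$

*(b) For every symmetric convex set $A$,*
$$\mathbf{Pr}[S\in A^{r_0}]\ge e^{-1/N}\,\gamma_{\Sigma_\eta}(A)^{1+1/N}. \tag{11}$$

*(c) Inequality (11) holds for $\Sigma^0_\eta$ with an extra factor $e^{-2N\eta^{3/2}}$ on the right.*

Part (a) has no dependence on $N$ or $K$ beyond the matrix $\Sigma$. To see the size of the corrections in (b), suppose the weights are $O(1/\sqrt N)$, so that each sum fluctuates on a scale of at most order one. With $\eta=\sqrt{K/N}$, each Gaussian variance grows by $O(\sqrt{K/N})$, and $r_0=O((\sqrt K+\ln N)/\sqrt N)$. Part (c) shows the price of using the true variances instead of $\Phi(p_j)/2$.

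**Proof:** For (a), round a mixture $w$ with the rule (R1). By convexity, $\mathbf E[H(\bar S+\mathcal E_k)\mid U]\le\tilde H(\bar S)$ for $k\ge1$. The coefficients $2^{-1},\dots,2^{-B},2^{-B}$ in (9) sum to one, so the Gibbs inequality gives
$$-\ln\mathbf Ee^{-H(S)}\le D(\nu^*\|P)+\mathbf EH(S^*)\le D(w)+\mathbf E\tilde H(\bar S)+2^{-B}\mathbf EH(\bar S+\mathcal E_0).$$
The vector $\bar S+\mathcal E_0$ is bounded uniformly in $B$. Let $B\to\infty$ and apply Lemma 2 to $\tilde H$.

For (b), assume $\gamma_{\Sigma_\eta}(A)>0$. Apply Lemma 2 to the function equal to $0$ on $A$ and $\infty$ elsewhere. It gives mixtures with $\bar S\in A$ almost surely and $D(w)\le-\ln\gamma_{\Sigma_\eta}(A)+\varepsilon$, for any $\varepsilon>0$. Round with $B=N$ and the rule in (2). By (9),
$$q:=\mathbf{Pr}[S^*\in A^{r_0}]\ge1-\frac1{16N^2}.$$
The binary entropy of $q$ is at most $2\sqrt{1-q}\le1/(2N)$. Relative entropy does not increase when we record only whether an event occurs, so
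$$D(w)\ge D(\nu^*\|P)\ge-q\ln\mathbf{Pr}[S\in A^{r_0}]-\frac1{2N}.$$
Since $1/q\le1+1/N$, this proves (11). Part (c) follows in the same way from the second statement of Lemma 2. □

## 4 Bounds for Dense Networks

We give two applications. Section 4.1 uses the Kearns–Saul matrix to remove the union bound from the inference method of [11]. Section 4.2 uses the true covariance to treat weights of order $1/\sqrt N$, a limit mentioned but not analyzed there.

### 4.1 A Product Bound on Marginal Probabilities

As in [11], write $\theta_{ij}=\tau_{ij}/N$ and $\chi_i^2=\frac1N\sum_j\tau_{ij}^2\Phi(p_j)$, assumed positive. Then $\Sigma_{ii}=\chi_i^2/(2N)$. Given widths $\epsilon_i>0$, let
$$q_i=2e^{-N\epsilon_i^2/\chi_i^2},\qquad\bar q=\frac1K\sum_iq_i,\qquad\rho=\max_{i,j}\frac{|\tau_{ij}|}{\chi_i},\qquad\kappa=\rho\,\frac{\sqrt K+\ln N}{\sqrt N}.$$
The number $\rho\ge\sqrt2$ measures how unevenly the weights are spread. It does not depend on their overall scale.

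**Theorem 5** *There is an absolute constant $c_0>0$ such that, if every $q_i<1$ and $\kappa\ln(2+\min\{K,1/\bar q\})\le c_0$, then*
$$\mathbf{Pr}\big[|S_i|\le\epsilon_i\text{ for all }i\big]\ge\prod_{i=1}^K\left(1-2e^{-N\epsilon_i^2/\chi_i^2}\right). \tag{12}$$
*Consequently, for all evidence $v\in\{0,1\}^K$,*
$$\mathbf{Pr}[Y=v]\ge\prod_{v_i=1}(1-q_i)f(\mu_i-\epsilon_i)\prod_{v_i=0}(1-q_i)\big(1-f(\mu_i+\epsilon_i)\big). \tag{13}$$

For bounded $\rho$ and large $N$, the condition involving $c_0$ holds for all widths when $K$ is at most a small multiple of $N/\ln^2N$. If $\bar q$ is bounded below, it holds when $K$ is at most a small multiple of $N$.

The bound (13) is never smaller than the lower bound in [11, Theorem 3], and it differs from that bound in two ways. First, it factorizes, so each $\epsilon_i$ can be optimized by its own one-dimensional search. Second, the widths can be a constant multiple of $\sqrt{\Sigma_{ii}}$, whereas a union bound with equal $q_i$ needs an extra factor of order $\sqrt{\ln K}$.

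The proof needs a little room in the one-dimensional tail bound.

**Lemma 6** *There is an absolute constant $\beta<1$ such that $\mathbf{Pr}[|S_i|>\epsilon_i]\le\beta q_i$ whenever $q_i<1$.*

**Proof:** Scale so that $\Sigma_{ii}=1$, and write $t=\epsilon_i$. Then $q_i=2e^{-t^2/2}$ and $t>1$. For a set $J$ of inputs, let $T_J=t\sum_{j\in J}\theta_{ij}(X_j-p_j)$ and $h_J=t^2\sum_{j\in J}\theta_{ij}^2\sigma_j^2$. Conditioning on the inputs outside $J$, and applying (1) to them, gives
$$\mathbf{Pr}[\pm S_i>t]\le e^{-t^2/2}\pi_J^\pm,\qquad\pi_J^\pm=\sup_z e^{z-h_J/2}\,\mathbf{Pr}[\pm T_J>z]\le1 .$$
It suffices to bound one of $\pi_J^\pm$ away from 1 for some $J$.

Suppose a singleton $J$ has $h_J\ge9$. One of $\pm T_J$ is bounded above by its standard deviation, hence by $\sqrt{h_J}$. For that sign, $\pi_J^\pm\le e^{\sqrt{h_J}-h_J/2}\le e^{-3/2}$.

Otherwise, some $J$ has $1\le h_J\le10$. Values $z\le1/4$ contribute at most $e^{-1/4}$ to $\pi_J^+$. For $z>1/4$,
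$$e^z\mathbf{Pr}[T_J>z]\le e^{h_J/2}-\mathbf E[e^{T_J};\,T_J\le1/4].$$
Since $T_J$ has mean zero and variance at most 10, the inequalities of Cantelli and Chebyshev give $\mathbf{Pr}[-60\le T_J\le1/4]\ge1/161-1/360$. The subtracted term is therefore at least a positive absolute constant. □

We can now prove Theorem 5.

**Proof:** Let $Q=\sum_iq_i$ and $\Lambda=-\sum_i\ln(1-q_i)\ge Q$. If $Q\le2(1-\beta)$, Lemma 6 and the union bound give probability at least
$$1-\beta Q\ge1-Q+Q^2/2\ge e^{-\Lambda}.$$

Suppose $Q>2(1-\beta)$. Rescale each row so that $\Sigma_{ii}=1$. We may take $b=\rho\sqrt{2/N}$ and $\Delta=b\sqrt K\le\sqrt2\,\kappa$, so that $r_0\le C\kappa$. With $\eta=\kappa$, the diagonal entries of $\Sigma_\eta$ are at most $1+3\kappa$.

Put $q_i'=\max\{q_i,\bar q/10\}$, and define $t_i>1$ by $q_i'=2e^{-t_i^2/2}$. Then $t_i$ is at most the rescaled width $\epsilon_i$, and $t_i^2\le2\ln(20/\bar q)$. Since $1/\bar q\le CK$ in the present case, the hypothesis gives $\kappa t_i^2\le Cc_0$.

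Let $A=\prod_i[-t_i+r_0,\,t_i-r_0]$. If $c_0$ is small, the $i$th coordinate under $\gamma_{\Sigma_\eta}$ leaves its interval with probability at most
$$\exp\left(-\frac{(t_i-r_0)^2}{2(1+3\kappa)}\right)\le\frac{q_i'}2\,e^{C\kappa t_i^2}\le0.6\,q_i'.$$
By Šidák's inequality and $1-0.6q\ge(1-q)^{0.6}$,
$$-\ln\gamma_{\Sigma_\eta}(A)\le-0.6\sum_i\ln(1-q_i')\le0.6\left(\Lambda+\frac Q9\right)\le\frac23\Lambda .$$
By Theorem 4(b), the logarithm of the probability in (12) is at least $-\frac23(1+1/N)\Lambda-1/N$. This is at least $-\Lambda$, because $\Lambda>2(1-\beta)$ and a small $c_0$ forces $N$ to be large. This proves (12). Conditioning on that event and using the monotonicity of $f$ gives (13). □

### 4.2 Rates of Convergence to the Gaussian Limit

With the true covariance, the comparison holds in both directions.

**Theorem 7** *Suppose $|\theta_{ij}|\le1/\sqrt N$ and $K\le N/5$. Let $\delta=C(K/N)^{1/9}$, for a sufficiently large absolute constant $C$. Then for all biases and every symmetric convex set $A$,*
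$$\gamma_{\Sigma^0}(A)\le e^{\delta K}\,\mathbf{Pr}[S\in A^\delta]\qquad\text{and}\qquad\mathbf{Pr}[S\in A]\le e^{\delta K}\,\gamma_{\Sigma^0}(A^\delta). \tag{14}$$

A box of constant width typically has Gaussian measure $e^{-\Theta(K)}$, so (14) identifies the leading term of its log-probability when $K=o(N)$. Nothing is assumed about the rank or the eigenvalues of $\Sigma^0$.

**Proof:** Put $\alpha=K/N$, $\Delta^2=\alpha$, $\eta=\alpha^{3/4}$ and $r=\alpha^{1/9}$. Then $N\eta^{3/2}=K\alpha^{1/8}\le Kr$. Since $\alpha\ge1/N$, we also have $r_0\le Cr$. Let $Z\sim\gamma_{\Sigma^0}$, and let $\xi$ be an independent centered Gaussian with covariance $\eta^{-1}\Delta^2I=\alpha^{1/4}I$. Each coordinate of $\xi$ leaves $[-r,r]$ with probability at most $\exp(-\alpha^{-1/36}/2)$, so
$$\mathbf{Pr}[\|\xi\|_\infty\le r]\ge e^{-CKr}. \tag{15}$$

For the first inequality, let $\Gamma=\gamma_{\Sigma^0_\eta}(A^r)$. Comparing densities on the range of $\Sigma^0$ gives
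$$\Gamma\ge\mathbf{Pr}[\sqrt{1+\eta}\,Z\in A]\;\mathbf{Pr}[\|\xi\|_\infty\le r]\ge(1+\eta)^{-K/2}e^{-CKr}\gamma_{\Sigma^0}(A).$$
Also, $A^r$ contains $[-r,r]^K$ and the diagonal entries of $\Sigma^0_\eta$ are at most 2. So Šidák's inequality gives $\Gamma^{1/N}\ge(cr)^{\alpha}\ge e^{-Cr}$. Now apply Theorem 4(c) to $A^r$.

For the second inequality, let $\hat\sigma_j^2=p_j(1-p_j)$, and put
$$T_n=\xi+\sum_{j\le n}\hat\sigma_jG_j\theta_j+\sum_{j>n}(X_j-p_j)\theta_j,\qquad m_n=\sup_y\mathbf{Pr}[y+T_n\in A^r].$$
Fix $n\ge1$ and $y$. Let $\psi(x)$ be the probability that $y+T_n\in A^r$ when the coefficient of $\theta_n$ is replaced by $x$. Splitting $\xi$ as in Lemma 2 shows that $\psi=\psi_0*g$, where $\psi_0\ge0$ and $g$ is the density of $N(0,1/\eta)$.

Since $|g'''|\le C\eta^{3/2}\,g*g$, we have $|\psi'''|\le C\eta^{3/2}\,\psi*g$. Moreover $\psi*g\le m_n$, because $1/\eta\ge\hat\sigma_n^2$ and $\mathbf E\psi(x+\hat\sigma_nG)\le m_n$ for all $x$. The variables $X_n-p_n$ and $\hat\sigma_nG$ have the same first two moments, so Taylor's theorem gives
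$$\mathbf E\psi(X_n-p_n)\le\mathbf E\psi(\hat\sigma_nG)+C\eta^{3/2}m_n .$$
Taking the supremum over $y$ yields $m_{n-1}\le(1+C\eta^{3/2})m_n$, and hence $m_0\le e^{CKr}m_N$. Finally, $m_0\ge e^{-CKr}\mathbf{Pr}[S\in A]$ by (15), while $m_N\le\gamma_{\Sigma^0}(A^r)$ because no translate of $A^r$ has larger measure. □

A correlation inequality for binary inputs follows.

**Corollary 8** *Under the hypotheses of Theorem 7, any symmetric convex sets $A_1,A_2$ satisfy*
$$\mathbf{Pr}[S\in A_1^{2\delta}\cap A_2^{2\delta}]\ge e^{-3\delta K}\,\mathbf{Pr}[S\in A_1]\,\mathbf{Pr}[S\in A_2].$$

**Proof:** Apply the first inequality of (14) to $A_1^\delta\cap A_2^\delta$, whose enlargement by $\delta$ lies in $A_1^{2\delta}\cap A_2^{2\delta}$. Then use Royen's inequality, and apply the second inequality of (14) to $A_1$ and to $A_2$. □

## 5 Illustrations of Sharpness

Our first example shows that $\Phi(p)/2$ cannot be replaced in Theorem 4(b) by any smaller number $\sigma^2$. Let $p<1/2$, and connect each output by unit weights to its own block of $n$ inputs of bias $p$. By Stirling's formula, a given centered sum exceeds $(1-2p)n$ with probability $e^{-n(I+o(1))}$, where
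$$I=d(1-p\|p)=(1-2p)^2/\Phi(p).$$
Since $2\sigma^2<\Phi(p)$, we can fix $0<t<1-2p$, a small $\eta$, and $I'$ with
$$I<I'<\frac{t^2}{2(1+\eta)\sigma^2}.$$
Take $K=\lceil e^{nI'}\rceil$ and $A=[-tn,tn]^K$. With $\Delta=1$ we have $r_0=O(\sqrt n)$, so $\mathbf{Pr}[S\in A^{r_0}]\to0$. The measure of $A$ under the Gaussian built from $\sigma^2$ tends to 1, so (11) fails. The case $p>1/2$ is symmetric, and the case $p=1/2$ follows from the central limit theorem with $K=1$.

Our second example concerns fair inputs. For a matrix $M\in[-1,1]^{K\times N}$, let $n_t(M)$ be the number of colorings $x\in\{-1,1\}^N$ with $\|Mx\|_\infty\le t\sqrt N$.

**Corollary 9** *For fixed $t>0$ and $K=o(N)$,*
$$\min_Mn_t(M)=2^N\left(\mathbf{Pr}[|G|\le t]+O_t\!\left(\frac{\sqrt K+\ln N}{\sqrt N}\right)\right)^K .$$

**Proof:** Let $\eta=(\sqrt K+\ln N)/\sqrt N$, $p_j=1/2$ and $\theta=2M/\sqrt N$. Then $S=Mx/\sqrt N$ for a uniform coloring $x$. We have $r_0\le C\eta$, and with $\Delta=2\eta$ the diagonal entries of $\Sigma_\eta$ are at most $1+5\eta$. Theorem 4(b) for the box $[-t+r_0,t-r_0]^K$, together with Šidák's inequality, gives the lower bound.

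For the upper bound, the Berry–Esseen theorem shows that the average of $n_t(M)$ over all sign matrices is
$$2^N\left(\mathbf{Pr}[|G|\le t]+O(N^{-1/2})\right)^K. \qquad\square \tag{16}$$

Formula (16) holds for every $K$, and it also limits the range of our results. Take $t=2$ and $K\ge17N$. Since $\mathbf{Pr}[|G|\le2]<0.96$ and $0.96^{17}<1/2$, some sign matrix has $n_2(M)=0$ when $N$ is large. For the corresponding network, $\rho=\sqrt2$ and $q_i=2e^{-2}$, yet the left side of (12) is zero. So the linear range in Theorem 5 is optimal up to a constant.

Likewise, if $K\ge\alpha N$ for a fixed $\alpha>0$, then (16) tends to zero for a small fixed $t$. For some matrix, a centered box of fixed width then contains no value of $S$, although every smaller centered box has positive Gaussian measure. So (14) can hold with $\delta\to0$ only when $K=o(N)$.

## 6 Discussion

The constant $\Phi(p)$ was introduced to bound one moment generating function. Theorem 4 shows that it is also the exact constant for comparing a network with a Gaussian on all symmetric convex sets. The link between the two is (5): after smoothing, the curvature of a log-concave function is nearly a positive mixture of exponentials.

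Comparisons on symmetric convex sets are classical for symmetric unimodal inputs [9], but binary inputs are not unimodal, and biased ones are not symmetric. Berry–Esseen bounds for convex sets [4] allow discrete inputs, but their error is additive. The closest results we know count low-discrepancy colorings, a subject that begins with Spencer [17]. In the setting of Corollary 9, the entropy bound of Ercan [6, Theorem 1.1] shows that a fraction $\exp(-O(K/t^2))$ of colorings is good. Akbas and Sra [2] obtain exponents of the same inverse-square form for matrix discrepancy. For dense weights and $K=o(N)$, Corollary 9 replaces the exponent $O(1/t^2)$ per row by the exact value $-\ln\mathbf{Pr}[|G|\le t]$. This is of order $e^{-t^2/2}/t$ for large $t$, and of order $\ln(1/t)$ for small $t$.

Several ingredients of the proof are borrowed. Replacing variables one at a time is Lindeberg's method. The use of centering in place of symmetry follows Nakamura and Tsuji [13]. Monotone couplings and rounded averages appear in entropy proofs of discrete Prékopa–Leindler inequalities [7]. Rounding one bit at a time is due to Lovász, Spencer and Vesztergombi [12], and the online algorithms are those of [1, 3]. Some input from discrepancy theory is to be expected, since Theorem 4(b) with $K=N$ contains Spencer's theorem. To our knowledge, the comparison in Lemma 1 and the observation that online rounding costs no entropy are new.

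The results have limitations. We have not optimized the constants or the exponent $1/9$, and the constant $c_0$ from our proof is too small for numerical use. For unrestricted widths, we do not know whether (12) holds when $K$ lies between $N/\ln^2N$ and a small multiple of $N$. For general weights, we also do not know whether the enlargement $r_0$ can be reduced to $O(\Delta)$. Such a bound would contain the recent solution of the Komlós conjecture [8].

## References

[1] Aden-Ali, I. (2026) Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

[2] Akbas, E., & Sra, S. (2026) Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

[3] Altschuler, D.J., & Tikhomirov, K. (2026) Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.

[4] Bentkus, V. (2003) On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference, 113*, 385–402.

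[5] Berend, D., & Kontorovich, A. (2013) On the concentration of the missing mass. *Electronic Communications in Probability, 18*(3).

[6] Ercan, E. (2026) Vector balancing in convex order. arXiv:2609.38228.

[7] Gozlan, N., Roberto, C., Samson, P.-M., & Tetali, P. (2021) Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Annali della Scuola Normale Superiore di Pisa, 22*.

[8] Guo, S., Fang, E.X., & Lu, J. (2026) Vector balancing via directional total variation. arXiv:2609.11189.

[9] Kanter, M. (1977) Unimodality and dominance for symmetric random vectors. *Transactions of the American Mathematical Society, 229*, 65–85.

[10] Karlin, S., & Novikoff, A. (1963) Generalized convex inequalities. *Pacific Journal of Mathematics, 13*, 1251–1279.

[11] Kearns, M., & Saul, L. (1998) Large deviation methods for approximate probabilistic inference. *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7392.

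[12] Lovász, L., Spencer, J., & Vesztergombi, K. (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics, 7*, 151–160.

[13] Nakamura, S., & Tsuji, H. (2025) The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

[14] Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

[15] Royen, T. (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics, 48*, 139–145.

[16] Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association, 62*, 626–633.

[17] Spencer, J. (1985) Six standard deviations suffice. *Transactions of the American Mathematical Society, 289*, 679–706.
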